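# Lead times in ambiguity and risk averse inventory models: a minimax policy and the failure of base-stock optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study long run average inventory control with a positive lead time, a fixed price, and linear holding and backlogging costs $h$ and $b$. For a planner who knows only an interval containing demand and pays no fixed ordering cost, we find a minimax policy in closed form, provided that returns are allowed or that the interval is narrow enough for its orders to be nonnegative. It orders up to an affine function of the last demand. When only holding and backlogging costs are counted, the best base-stock policy in this model loses a factor of at most $1+\sqrt{2hb}/(h+b)$, and this constant is sharp. We then allow exponential utility, general rectangular ambiguity and a fixed ordering cost, with nonnegative orders. If demand is uncertain, bounded, and bounded away from zero, every $(s,S)$ policy loses a constant factor at long lead times, unless the planner is risk neutral and knows the mean demand.

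## 1 Introduction

The structural theory of risk and ambiguity averse inventory control has been developed for systems with immediate delivery. Base-stock policies are optimal under exponential utility (Bouakiz and Sobel (1992)). With a fixed ordering cost, $(s,S)$ policies are optimal under exponential utility (Chen et al. (2007)) and under coherent risk measures (Ahmed et al. (2007)). Chen and Sun (2012) extend the theory to an infinite horizon with risk aversion, ambiguity aversion and pricing. Together these results suggest that such preferences change the parameters of the optimal policy and preserve its form.

For a risk neutral planner with a fixed price and a known demand distribution, immediate delivery is a harmless assumption. Karlin and Scarf (1958) remove a lead time by taking the inventory position as the state. We ask what happens to the model of Chen and Sun, with a fixed price and linear costs, when there is a lead time. We find that the form of the optimal policy changes.

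Our main result, Theorem 3.1, treats a planner who knows only an interval containing demand and pays no fixed cost. An optimal policy orders up to an explicit affine function of the last demand. This holds for every lead time if returns are allowed, and without returns under an explicit condition on the interval. When only holding and backlogging costs are counted, the worst possible ratio of the best base-stock cost to the optimal cost is exactly $1+\sqrt{2hb}/(h+b)$. This is about $1.71$ when $h=b$, and $1.31$ at a 95% critical ratio.

Two further theorems concern other preferences, with demand in a bounded interval of positive numbers. Theorem 3.2 shows that all $(s,S)$ policies lose a constant factor at long lead times, for every risk tolerance and ambiguity set except risk neutrality with a known mean. Theorem 3.3 considers exponential utility, no fixed cost, and a known atomless distribution with interval support. It shows that no base-stock policy is optimal, for any positive lead time and however slight the risk aversion.

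The closest earlier work is that of Bertsimas et al. (2010), who prove that affine policies are minimax optimal for a one-dimensional system with interval disturbances; see also Iancu et al. (2013). There the control acts without delay. With lead times, See and Sim (2010) use decision rules as approximations. Order-up-to levels that follow recent demand are familiar from the bullwhip literature, where they come from forecasting correlated demand and where costless returns are a common assumption (Lee et al. (1997), Chen et al. (2000)). In our setting they beat base-stock policies even when demands are independent. For quadratic costs, it is known that risk sensitivity and worst case criteria alter the usual state prediction (Whittle (1981), Meinsma and Zwart (2000)). We know of no earlier exact solution, or sharp base-stock guarantee, for the inventory problem considered here.

The difficulty is that the costs incurred while an order is in transit depend on the same demands as the cost incurred when it arrives. An expectation separates these costs, but a certainty equivalent or a worst case does not. The natural state is therefore the whole pipeline. We avoid this dynamic program and bound the total cost on each demand path, using an inequality for pairs of positions in a binary sequence. A random sequence of demand blocks gives the matching lower bound.

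Section 2 sets up the model, and Section 3 states and proves the results. Two technical proofs and concluding remarks are in the Appendix.

## 2 Model formulations

### 2.1 Inventory system with a lead time

Periods are numbered $t=1,2,\ldots$. The lead time is $L\ge1$, and $n=L+1$. At the start of period $t$ the inventory position is $x_t$. The planner moves it to $y_t$ by ordering $q_t=y_t-x_t$, and this order arrives at the start of period $t+L$. Demand $D_t$ then occurs and shortages are backlogged, so $x_{t+1}=y_t-D_t$. The net inventory at the end of period $t+L$ is $y_t-W_t$, where
$$W_t=D_t+\cdots+D_{t+L}.$$

Let $H(u)=bu^++hu^-$ with $h,b>0$. Let $k\ge0$ be the fixed ordering cost, and let $\kappa$ be the unit purchase cost minus the selling price. With the final position salvaged at cost, the net cost of the first $T$ decisions is
$$C_T=\sum_{t=1}^T\big[k\mathbf 1\{q_t\ne0\}+H(W_t-y_t)+\kappa D_t\big].\tag{1}$$
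The holding and backlogging costs of the first $L$ periods are bounded and are left out.

A *policy* chooses $y_t$ as a measurable function of $D_1,\ldots,D_{t-1}$. We require $q_t\ge0$ unless we say that *returns are allowed*, in which case $q_t$ may be any real number. An $(s,S)$ policy orders up to $S$ when $x_t\le s$ and orders nothing otherwise. A base-stock policy is the case $s=S$.

### 2.2 Risk and ambiguity averse criterion

The planner has a risk tolerance $R\in(0,\infty]$ and a nonempty set $\Theta$ of demand distributions.

**Assumption 2.1** *The smallest closed interval carrying every distribution in $\Theta$ is $[\eta,\Xi]$, where $0<\eta<\Xi<\infty$.*

Let $\mathcal M$ be the set of laws under which the conditional distribution of each demand, given the earlier ones, belongs to $\Theta$. Write $\mathcal{CE}^R_P(C)=R\ln \mathbf E_P e^{C/R}$ and $\mathcal{CE}^\infty_P(C)=\mathbf E_PC$. A policy $\pi$ is evaluated by
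$$J(\pi)=\limsup_{T\to\infty}\frac1T\sup_{P\in\mathcal M}\mathcal{CE}^R_P(C_T).\tag{2}$$
This is the rectangular long run average criterion of Chen and Sun (2012), written for costs.

Let $\lambda$ be the infimum of $J$ over all policies. Let $\lambda_{\rm ret}$, $\lambda_B$ and $\lambda_{sS}$ be the infima over policies with returns, base-stock policies and $(s,S)$ policies.

In the *interval model*, $\Theta$ contains all distributions on $[\eta,\Xi]$. The supremum in (2) is then the supremum of $C_T$ over demand paths, whatever the value of $R$.

### 2.3 Affine policies

Our constructions require
$$-bn<\kappa<hn.\tag{3}$$
This holds if $\kappa=0$, and for any $\kappa$ if $L$ is large. When (3) fails, the interval model with $k=0$ is trivial. If $\kappa\le-bn$, base-stock level $n\eta$ guarantees the average cost $\kappa\eta$, and constant demand $\eta$ forces this cost. The case $\kappa\ge hn$ is symmetric.

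Define
$$\gamma^*=\min_{i,j\in\{1,\ldots,n\}}\frac{\sum_{m=1}^n\big[H(i-m)+H(m-j)\big]+\kappa(i-j)}{bi+hj},\tag{4}$$
$$\sigma=\frac{\sqrt{2hb}}{h+b},\qquad \rho=\frac{\eta\ln(\Xi/\eta)}{\Xi-\eta}\in(0,1).$$
For a reference interval $[d_0,d_1]\subseteq[\eta,\Xi]$ of length $\Delta>0$, put
$$d^\circ=\frac{hd_0+bd_1}{h+b},\qquad S^\circ=nd^\circ+\frac{\kappa\Delta}{h+b},\qquad \Lambda(\gamma)=\kappa d_0+\Delta\,\frac{hb(n-\gamma)+h\kappa}{h+b}.$$
The reference interval is $[\eta,\Xi]$ unless stated otherwise.

Given weights $\omega_0\ge\omega_1\ge\cdots\ge0$, finitely many of them nonzero, consider the rule
$$y_{t+1}=S^\circ+\sum_{j\ge0}\omega_j(D_{t-j}-d^\circ),\tag{5}$$
where $D_t=d_0$ for $t\le0$. It satisfies
$$y_{t+1}-y_t=\omega_0D_t-\sum_{j\ge0}(\omega_j-\omega_{j+1})D_{t-1-j}\ge-\omega_0(\Xi-\eta).$$
Since $q_{t+1}=y_{t+1}-y_t+D_t$, all orders after the first are nonnegative if
$$\omega_0(\Xi-\eta)\le\eta.\tag{6}$$
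If the initial position is too high, we order nothing until the position is at most the level (5). This takes a bounded number of periods because $\eta>0$, so it does not affect $J$. Under (6) we therefore regard (5) as a policy without returns.

**Normalization.** In most proofs we divide $h,b,\kappa$ by $h+b$, replace $D_t$ by $(D_t-d_0)/\Delta$, and replace $y_t$ by $(y_t-nd_0)/\Delta$. This applies a fixed increasing affine map to $H(W_t-y_t)+\kappa D_t$, and it leaves (3), $\gamma^*$ and $\sigma$ unchanged. In these units,
$$h+b=1,\quad[d_0,d_1]=[0,1],\quad d^\circ=b,\quad S^\circ=bn+\kappa,\quad\Lambda(\gamma)=hb(n-\gamma)+h\kappa .$$
We then set
$$A=b(n-\gamma^*)+\kappa,\qquad B=h(n-\gamma^*)-\kappa,$$
so that
$$A+B=n-\gamma^*,\qquad hA=bB+\kappa=\Lambda(\gamma^*).\tag{7}$$

**Lemma 1** *Assume (3).*

*(a) $\gamma^*$, $A$ and $B$ are positive. In particular $\gamma^*<n$.*

*(b) $\sum_{m=1}^n[\min(m,A)+\min(m,B)]=n(n+1)/2$.*

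*(c) If $\kappa=0$, then $n\le(1+\sigma)(n-\gamma^*)\le n+1$. For any fixed $\kappa$, $\gamma^*/n\to\sigma/(1+\sigma)$ as $n\to\infty$.*

**Proof.** See Appendix A. ■

## 3 Structural policies with a lead time

**Theorem 3.1** *Consider the interval model with $k=0$ and $L\ge1$, and assume (3).*

*(a) If returns are allowed, the policy*
$$y_t=S^\circ+\gamma^*(D_{t-1}-d^\circ)\tag{8}$$
*is optimal among all history dependent policies, and $\lambda_{\rm ret}=\Lambda(\gamma^*)$. If $\gamma^*(\Xi-\eta)\le\eta$, it is also feasible and optimal without returns.*

*(b) For all $0<\eta<\Xi$,*
$$\Lambda(\gamma^*)\le\lambda\le\Lambda(\rho\gamma^*)<\Lambda(0)=\lambda_B .$$

*(c) If $\kappa=0$, then $\lambda_B\le(1+\sigma)\lambda$. If also $\gamma^*(\Xi-\eta)\le\eta$, then $\lambda_B\ge\frac n{n+1}(1+\sigma)\lambda$. Thus, for each $h$ and $b$, $1+\sigma$ is the best constant valid for all lead times and intervals.*

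*(d) Suppose that, from some fixed period on and on every demand path, a policy always orders at least $\eta$. Then its cost is at least $\lambda_B$. The same holds if it always orders at most $\Xi$.*

Part (d) says that improving on base-stock requires a bullwhip effect: orders must range more widely than demand.

For example, let $L=1$, $h=b=1$, $\kappa=0$ and $[\eta,\Xi]=[80,120]$. The best base-stock level is $200$ and costs $40$ per period. Here $\gamma^*=1/2$, and the optimal policy $y_t=150+D_{t-1}/2$ costs $30$.

We prove the theorem in three steps: a combinatorial inequality, the cost bounds that follow from it, and a matching lower bound. Sections 3.4 and 3.5 then treat other preferences.

### 3.1 An inequality for binary sequences

Let $(w_t)_{t\in\mathbb Z}$ be a binary sequence of period $T$. For integers $i,j\ge0$, let $\mu(i,j)$ count the pairs $t<t'$ with $w_t=0$, $w_{t'}=1$, and exactly $i$ zeros and $j$ ones strictly between them. Pairs are counted up to translation by $T$. Extend $\mu$ to $[0,\infty)^2$ by $\mu(u,v)=\mu(\lfloor u\rfloor,\lfloor v\rfloor)$, and let $M(u,v)$ be its integral over $[0,u]\times[0,v]$.

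**Lemma 2** *(a) $\mu(i,j)$ also counts the pairs $t<t'$ with $w_t=1$, $w_{t'}=0$, and exactly $i$ zeros and $j$ ones between them.*

*(b) $M(u,v)/(uv)$ is nonincreasing in each of $u,v>0$.*

If the sequence is read as the boundary of a Young diagram, $i$ and $j$ are arm and leg lengths. Part (a) is then a periodic form of a hook identity of Bessenrodt (1998).

**Proof.** (a) Consider the moving sum $w_t+\cdots+w_{t+i+j}$. Its steps from $j$ to $j+1$ correspond to pairs of the first kind, and its steps from $j+1$ to $j$ to pairs of the second kind. By periodicity there are equally many of each.

(b) The sum $\sum_{i\le I}\mu(i,j)$ counts the zeros that are separated from the $(j+1)$st following one by at most $I$ other zeros. It is therefore nonincreasing in $j$. By linear interpolation, $\int_0^u\mu(u',v)\,du'$ is nonincreasing in $v$ for every real $u$. Hence $M(u,\cdot)$ is concave and vanishes at $0$, so $M(u,v)/v$ is nonincreasing in $v$.

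Likewise, $\sum_{j\le I}\mu(i,j)$ counts the ones that are separated from the $(i+1)$st preceding zero by at most $I$ other ones. This is nonincreasing in $i$, which gives the claim for $u$. ■

The next lemma turns a comparison of areas into a comparison of pair counts. It is the key step.

**Lemma 3** *Let $\mathcal D$ be a finite union of rectangles $[0,u)\times[0,v)$, and let $A,B>0$. Put $\chi(u,v)=\mathbf 1\{v<A\}+\mathbf 1\{u<B\}-1$. If $\int_{\mathcal D}\chi\ge0$, then $\int_{\mathcal D}\chi\mu\ge0$.*

**Proof.** The function $\chi$ equals $1$ on $\mathcal R=[0,B)\times[0,A)$, equals $-1$ on $[B,\infty)\times[A,\infty)$, and vanishes elsewhere. Let $\mathcal T$ be the part of $\mathcal D$ where $\chi=-1$. If $\mathcal T$ is empty there is nothing to prove. Otherwise $\mathcal R\subset\mathcal D$, and the hypothesis says that the area $|\mathcal T|$ is at most $AB$.

Write $\mathcal T=\bigcup_{i=1}^K[u_{i-1},u_i)\times[A,v_i)$, where
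$$B=u_0<\cdots<u_K,\qquad v_1>\cdots>v_{K+1}=A.$$
Inclusion and exclusion give
$$\int_{\mathcal T}\mu-\int_{\mathcal R}\mu=\sum_{i=1}^KM(u_i,v_i)-\sum_{i=0}^KM(u_i,v_{i+1}).\tag{9}$$
Call $(u_i,v_i)$ the $i$th outer corner and $(u_i,v_{i+1})$ the $i$th inner corner.

Fix $\alpha\ge0$, and mark a corner $(u,v)$ if $M(u,v)>\alpha uv$. Since
$$M(u,v)=uv\int_0^\infty\mathbf 1\{M(u,v)>\alpha uv\}\,d\alpha,$$
it suffices to show, for each $\alpha$, that the sum of $uv$ over marked outer corners is at most its sum over marked inner corners.

Let $p,\ldots,q$ be a maximal run of consecutive marked outer corners. By Lemma 2(b), the inner corners $p-1,\ldots,q$ are marked. Different runs use disjoint sets of inner corners. For each run,
$$\sum_{i=p}^qu_iv_i-\sum_{i=p-1}^qu_iv_{i+1}=\sum_{i=p}^q(u_i-u_{i-1})(v_i-v_{q+1})-u_{p-1}v_{q+1}\le|\mathcal T|-AB\le0 .$$
Summing over runs proves the claim, so (9) is nonpositive. ■

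### 3.2 Upper bounds

In this subsection we assume (3), use normalized units, and write $w_t$ for demand. Policy (8) becomes $y_{t+1}=A+\gamma^*w_t$.

**Proposition 1** *For every binary sequence $w$ of period $T$,*
$$\sum_{t=1}^T\big[H(W_{t+1}-A-\gamma^*w_t)+\kappa w_t\big]\le T\Lambda(\gamma^*).$$

**Proof.** Take $\mathcal D=\{(u,v)\in[0,\infty)^2:\lfloor u\rfloor+\lfloor v\rfloor\le n-1\}$. Its area is $n(n+1)/2$. Its parts with $v<A$ and with $u<B$ have areas $\sum_{m=1}^n\min(m,A)$ and $\sum_{m=1}^n\min(m,B)$. By Lemma 1(b), $\int_{\mathcal D}\chi=0$.

Let $Z_{t+1}=n-W_{t+1}$ be the number of zeros among the $n$ terms after $t$. The integral $N=\int_{\mathcal D}\mu$ counts pairs at distance at most $n$. By Lemma 2(a), with sums taken over one period,
$$N=\sum_{t:w_t=0}W_{t+1}=\sum_{t:w_t=1}Z_{t+1}.$$
The pairs starting from a zero at $t$ have $j=0,\ldots,W_{t+1}-1$. The pairs starting from a one at $t$ have $i=0,\ldots,Z_{t+1}-1$. Hence
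$$\int_{\mathcal D\cap\{v<A\}}\mu=\sum_{t:w_t=0}\min(W_{t+1},A),\qquad\int_{\mathcal D\cap\{u<B\}}\mu=\sum_{t:w_t=1}\min(Z_{t+1},B).$$
Lemma 3 now gives
$$N\le\sum_{t:w_t=0}\min(W_{t+1},A)+\sum_{t:w_t=1}\min(Z_{t+1},B).\tag{10}$$

By (7) and $h+b=1$, the $t$th summand in the proposition equals
$$\begin{cases}\Lambda(\gamma^*)+bW_{t+1}-\min(W_{t+1},A),&w_t=0,\\ \Lambda(\gamma^*)+hZ_{t+1}-\min(Z_{t+1},B),&w_t=1.\end{cases}$$
The middle terms add up to $bN+hN=N$, so the result follows from (10). ■

To keep orders nonnegative on a wide interval, we spread the weight over several past demands. For $r>0$, let $\pi_r$ be rule (5) with
$$\omega_j=r\min\{1,(\tau-j)^+\},\qquad\tau=\gamma^*\ln(1+1/r).$$
These weights are at most $r$ and sum to $\gamma_r=\gamma^*r\ln(1+1/r)$. Let $\pi_0$ be the rule with zero weights, and let $\gamma_0=0$. For $r_0=\eta/(\Xi-\eta)$, the rule $\pi_{r_0}$ satisfies (6), and $\gamma_{r_0}=\rho\gamma^*$.

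We use two elementary identities:
$$H(u)=\max_{z\in\{0,1\}}(z-h)u,\qquad(z-h)(w-b)=hb-H(z-w)\quad\text{for }z,w\in\{0,1\}.\tag{11}$$
For binary sequences $z$ and $w$, define
$$a_m=\sum_{t=1}^TH(z_t-w_{t+m})\ge0,\qquad F=\sum_{m=1}^na_m+\kappa\sum_{t=1}^T(z_t-w_t).$$
Under rule (5),
$$W_{t+1}-y_{t+1}=\sum_{m=1}^n(w_{t+m}-b)-\sum_j\omega_j(w_{t-j}-b)-\kappa.$$
With $\gamma=\sum_j\omega_j$, the second identity in (11) therefore gives
$$\sum_{t=1}^T\big[(z_t-h)(W_{t+1}-y_{t+1})+\kappa w_t\big]=T\Lambda(\gamma)-F+\sum_j\omega_ja_{-j}.\tag{12}$$

**Proposition 2** *Let $k=0$. On every demand path in the reference interval, rule (8) has $C_T\le T\Lambda(\gamma^*)+O(1)$, and $\pi_r$ has $C_T\le T\Lambda(\gamma_r)+O(1)$. The $O(1)$ terms do not depend on $T$ or on the path.*

**Proof.** Replacing a path by the periodic extension of its first $T$ terms changes a bounded number of bounded summands. The cost over one period is convex in $(w_1,\ldots,w_T)\in[0,1]^T$. It is therefore enough to consider periodic binary paths, and Proposition 1 settles rule (8).

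Let $z$ and $w$ be binary with period $T$. Proposition 1, (11) and (12) give $\gamma^*a_0\le F$. In particular $F\ge0$, which by (11) and (12) settles $\pi_0$.

Apply the same inequality to $z_t$ and the shifted sequence $w_{t-j}$. The shift does not change $\sum_t(z_t-w_t)$, and all $a_m$ are nonnegative, so
$$\gamma^*a_{-j}\le F_j:=F+\sum_{m=0}^{j-1}a_{-m}.$$
Thus $F_{j+1}\le(1+1/\gamma^*)F_j$. With $l=\lfloor\tau\rfloor$,
$$F+\frac1r\sum_j\omega_ja_{-j}=F_l+(\tau-l)a_{-l}\le\Big(1+\frac{\tau-l}{\gamma^*}\Big)\Big(1+\frac1{\gamma^*}\Big)^lF\le e^{\tau/\gamma^*}F=\Big(1+\frac1r\Big)F .$$
So $\sum_j\omega_ja_{-j}\le F$. Substituting this in (12) and maximizing over $z$ completes the proof. ■

### 3.3 Lower bound

Let $g_0,g_1$ be distributions on $[\eta,\Xi]$ with means $d_0<d_1$. For a binary sequence $w$, let $Q^w$ be the law under which demands are independent and $D_t\sim g_{w_t}$.

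**Proposition 3** *Assume (3), and define $\Lambda$ from $[d_0,d_1]$. Every policy, with or without returns, satisfies*
$$\sup_w\mathbf E_{Q^w}C_T\ge T\Lambda(\gamma^*)-O(1),$$
*where the $O(1)$ term does not depend on $T$ or on the policy.*

**Proof.** We may take $k=0$ and normalize. Let $(i,j)$ attain the minimum in (4). Build a random sequence $w$ from independent blocks. Each block consists of $i$ zeros with probability $b$, and of $j$ ones with probability $h$. Given $w$, draw demands from $Q^w$, so that the normalized demand in period $t$ has conditional mean $w_t$.

Let $z_t$ be the symbol of the block that follows the block containing $t$. Then $z_t$ has mean $h$ and is independent of $w_1,\ldots,w_t,D_1,\ldots,D_t$.

We may assume that $y_1,\ldots,y_T$ are integrable, since otherwise the expected cost is infinite. By independence, $\mathbf E[(z_t-h)(y_{t+1}-S^\circ)]=0$ for $t<T$. Now use $H(u)\ge(z_t-h)u$, replace demands by their conditional means given $w$, and apply (12) with zero weights. This gives
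$$\mathbf EC_T\ge T\Lambda(0)-\mathbf EF-O(1).\tag{13}$$

Call $s$ a *rise* if $(w_{s-1},w_s)=(0,1)$, and a *fall* if $(w_{s-1},w_s)=(1,0)$. Let $I_{s,m}(t)=\mathbf 1\{s-m\le t<s\}$. Then
$$w_{t+m}-w_t=\sum_{\rm rises}I_{s,m}(t)-\sum_{\rm falls}I_{s,m}(t),\qquad z_t-w_t=\sum_{\rm rises}I_{s,i}(t)-\sum_{\rm falls}I_{s,j}(t).$$
The intervals in the second formula are disjoint, because each is a block.

Let $U$ be the number of rises up to time $T$. Rises and falls alternate, so
$$a_0=U(bi+hj)+O(1),\qquad\sum_{t=1}^T(z_t-w_t)=U(i-j)+O(1).$$
Subtracting the two formulas and using the subadditivity of $H$ gives
$$a_m\le U\big[H(i-m)+H(m-j)\big]+O(1),\qquad1\le m\le n.$$
By the choice of $(i,j)$, we have $F\le\gamma^*a_0+O(1)$ on every path.

Finally, independence and (11) give $\mathbf Ea_0=Thb$. Since $\Lambda(0)-hb\gamma^*=\Lambda(\gamma^*)$, the result follows from (13). ■

**Proof of Theorem 3.1.** (a) Proposition 3, with point masses at $\eta$ and $\Xi$, gives $\lambda\ge\lambda_{\rm ret}\ge\Lambda(\gamma^*)$. Rule (8) attains this bound by Proposition 2. Its feasibility without returns follows from (6).

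(b) The policy $\pi_{r_0}$ gives $\lambda\le\Lambda(\rho\gamma^*)$, which is below $\Lambda(0)$ because $\gamma^*>0$. The policy $\pi_0$ gives $\lambda_B\le\Lambda(0)$. In normalized units, base-stock level $S$ costs at least $hS$ on the path of zeros, and at least $b(n-S)+\kappa$ on the path of ones. The average of these bounds with weights $b$ and $h$ is $\Lambda(0)$.

(c) For $\kappa=0$ we have $\Lambda(0)/\Lambda(\gamma^*)=n/(n-\gamma^*)$. Apply Lemma 1(c) together with (a) and (b). For sharpness, let $n\to\infty$ with $\Xi-\eta\le\eta/n$.

(d) Normalize, and start from the period in which the restriction begins. If all orders are at least $\eta$, then $w_t=0$ implies $y_{t+1}\ge y_t$. Let nature play ones until the first period with $y_t\ge S^\circ$, and zeros from then on. All but boundedly many summands are then at least $b(n-S^\circ)+\kappa=hS^\circ=\Lambda(0)$, and the rest are bounded below. If all orders are at most $\Xi$, nature plays zeros until $y_t\le S^\circ$ and ones from then on, with the same result. ■

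### 3.4 General preferences and long lead times

For general $(R,\Theta)$ we take the reference interval to be
$$[d_0,d_1]=\begin{cases}[\eta,\Xi],&R<\infty,\\ \big[\inf_{f\in\Theta}\mathbf E_fD,\ \sup_{f\in\Theta}\mathbf E_fD\big],&R=\infty.\end{cases}$$
It reduces to a point only if the planner is risk neutral and knows the mean.

**Theorem 3.2** *Fix $R,\Theta,k,\kappa,h,b$ satisfying Assumption 2.1, with $d_0<d_1$. Let $\beta=hb(d_1-d_0)/(h+b)$. As $L\to\infty$,*
$$\frac{\lambda_{sS}}L\to\beta,\qquad\frac{\lambda_{\rm ret}}L\to\frac\beta{1+\sigma},$$
*and*
$$\frac\beta{1+\sigma}\le\liminf\frac\lambda L\le\limsup\frac\lambda L\le\beta\Big(1-\frac{\rho\sigma}{1+\sigma}\Big)<\beta .$$

**Proof.** Take $L$ large enough for (3).

*Upper bounds.* If $R<\infty$, Proposition 2 applies to every demand path, so $J(\pi_r)\le\Lambda(\gamma_r)+k$.

If $R=\infty$, fix $P\in\mathcal M$ and write $D_t=m_t+\xi_t$. Here $m_t\in[d_0,d_1]$ is the conditional mean given earlier demands, and $\xi_t=0$ for $t\le0$. Under $\pi_r$, the value of $W_t-y_t$ differs from its value on the path $(m_t)$ by
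$$\sum_{l=0}^L\xi_{t+l}-\sum_j\omega_j\xi_{t-1-j}.$$
The $\xi_t$ are martingale differences bounded by $\Xi$, and $\sum_j\omega_j^2\le rn$. So this difference has second moment at most $\Xi^2(1+r)n$. Apply Proposition 2 to the path $(m_t)$. In both cases we obtain
$$J(\pi_r)\le\Lambda(\gamma_r)+k+(h+b)\Xi\sqrt{(1+r)n}.$$

Divide by $L$ and use Lemma 1(c). Taking $r=0$ gives the bound on $\lambda_{sS}$, and $r=r_0$ gives the bound on $\lambda$. Letting $r\to\infty$ after $L\to\infty$ gives the bound on $\lambda_{\rm ret}$.

*Lower bound for all policies.* Fix $0<\epsilon<(d_1-d_0)/2$. We choose $g_0,g_1$ with means $\bar d_0\le d_0+\epsilon$ and $\bar d_1\ge d_1-\epsilon$.

If $R=\infty$, choose them in $\Theta$. If $R<\infty$, choose $f_0,f_1\in\Theta$ with positive mass on $[\eta,\eta+\epsilon]$ and $[\Xi-\epsilon,\Xi]$ respectively, and condition them on these sets. Then $g_0\le Kf_0$ and $g_1\le Kf_1$ for some constant $K$. For $P=\bigotimes_tf_{w_t}\in\mathcal M$, Jensen's inequality gives
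$$\mathcal{CE}_P^R(C_T)\ge\mathbf E_{Q^w}C_T-(T+L)R\ln K.$$
In either case there is a constant $K'$, independent of $L$, such that
$$J(\pi)\ge\limsup_{T\to\infty}\frac1T\sup_w\mathbf E_{Q^w}C_T-K'.\tag{14}$$
Proposition 3 and Lemma 1(c), followed by $\epsilon\to0$, give $\liminf\lambda_{\rm ret}/L\ge\beta/(1+\sigma)$. The same bound holds for $\lambda\ge\lambda_{\rm ret}$.

*Lower bound for $(s,S)$ policies.* Put $\bar y=(s+S)/2$. An ordering cycle starts at $S$ and ends at some $x\in[s-\Xi,s]$. Summing $y_t^2-(y_t-D_t)^2$ over the cycle shows that
$$\sum D_t(y_t-\bar y)=\frac{x-s}2\sum D_t+\frac12\sum D_t^2 .$$
The right side is at most $\frac\Xi2\sum D_t$ in absolute value.

Now let demands be i.i.d. with law $g_0$ or $g_1$. Cycles have bounded length, and $D_t$ is independent of $y_t$. Hence
$$\Big|\frac1T\sum_{t\le T}\mathbf Ey_t-\bar y\Big|\le\frac\Xi2+o(1).$$
By (14),
$$J\ge h(\bar y-n\bar d_0)-K''\qquad\text{and}\qquad J\ge b(n\bar d_1-\bar y)-K'',$$
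with $K''$ independent of $s$, $S$ and $L$. Averaging with weights proportional to $b$ and $h$ eliminates $\bar y$. Letting $L\to\infty$ and then $\epsilon\to0$ gives $\liminf\lambda_{sS}/L\ge\beta$. ■

### 3.5 Risk aversion at a fixed lead time

Base-stock policies fail even with a one period lead time and no ambiguity.

**Theorem 3.3** *Let $L\ge1$, $R<\infty$, $k=0$, and let $\kappa$ be arbitrary. Let $\Theta=\{f\}$, where $f$ is atomless with support $[\eta,\Xi]$. For every base-stock policy there is a policy $y_t=S'+\gamma D_{t-1}$, with $0\le\gamma\le\eta/(\Xi-\eta)$, whose cost $J$ is strictly smaller. In particular, no base-stock policy is optimal.*

Exponential utility reweights demand paths by their cost. With a lead time, neighboring demands enter the same convex cost terms, so they become positively dependent under the new weights. The planner then gains by treating a high demand as a warning of shortage. Appendix B gives the proof.

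## Appendix

### A Proof of Lemma 1

We use normalized units. Let $\phi(i,j)$ be the numerator in (4).

If $i\ne j$, subadditivity of $H$ and (3) give $\phi(i,j)\ge nH(i-j)+\kappa(i-j)>0$. If $i=j$, then $\phi(i,i)=\sum_m|i-m|>0$ because $n\ge2$. Thus $\gamma^*>0$.

Write $\langle m\rangle=m(m+1)/2$. We have
$$\sum_mH(i-m)=b\langle i-1\rangle+h\langle n-i\rangle,\qquad\sum_mH(m-j)=h\langle j-1\rangle+b\langle n-j\rangle,$$
and $\langle i-1\rangle=ni-\langle n\rangle+\langle n-i\rangle$. Therefore
$$\phi(i,j)-\gamma^*(bi+hj)=iA+\langle n-i\rangle+jB+\langle n-j\rangle-\langle n\rangle.\tag{15}$$
The minimum of (15) over $1\le i,j\le n$ is zero.

Taking $(i,j)=(n,1)$ gives $nA+B\ge n$, that is, $(n-1)A\ge\gamma^*$. Hence $A>0$, and taking $(1,n)$ gives $B>0$. This proves (a).

The right side of (15) is now also nonnegative when $i=0$ or $j=0$. Part (b) follows from
$$\min_{0\le i\le n}\big[iA+\langle n-i\rangle\big]=\sum_{m=1}^n\min(m,A)$$
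and the same formula for $B$.

For (c), note that $\sum_m\min(m,A)$ is the linear interpolation of $(n+\frac12)A-\frac12A^2$ between the integers of $[0,n]$. It lies below this quadratic by an amount in $[0,\frac18]$. Since $A+B=n-\gamma^*$, part (b) gives
$$\big|(\gamma^*+\tfrac12)^2-2AB\big|\le\tfrac14,\qquad\text{and hence}\qquad\big|\gamma^*+\tfrac12-\sqrt{2AB}\big|\le\tfrac12 .$$
If $\kappa=0$, then $\sqrt{2AB}=\sigma(n-\gamma^*)$, which gives the stated inequalities. For general $\kappa$, each ratio in (4) differs from its value at $\kappa=0$ by at most $|\kappa|/\min(h,b)$. The limit follows. ■

### B Proof of Theorem 3.3

We use the FKG inequality (Fortuin et al. (1971)) in the following form, from Karlin and Rinott (1980). Suppose a probability measure has a positive, bounded, log-supermodular density with respect to a product of probability measures on the line. Then bounded nondecreasing functions are nonnegatively correlated, and their conditional expectations given any subset of the coordinates are nondecreasing.

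Fix a base-stock level $S$. We compare it with
$$y_t=S+\epsilon(u_0+u_1D_{t-1}),$$
where $0<\epsilon\le1$, $|u_0|\le1+\Xi$ and $u_1\in\{0,1\}$. Below, $K$ denotes constants independent of $T$ and $\epsilon$.

Under either policy, apart from a bounded initial segment, the cost is a sum of translates of one bounded function of $n+1$ consecutive i.i.d. demands. Its certainty equivalent is therefore additive in the horizon up to a bounded error, and the limit in (2) exists. We may compute it along any sequence of multiples $T$ of $n$, with demand indices read modulo $T$.

Let $Q$ have density proportional to
$$\exp\Big(\frac1R\sum_{t=1}^T\big[H(W_t-S)+\kappa D_t\big]\Big)$$
with respect to $f^{\otimes T}$. This measure is invariant under cyclic shifts. Its density is log-supermodular, because a convex function of a sum is supermodular. Changing a fixed number of coordinates changes the exponent by a bounded amount. So the joint density of those coordinates is bounded above and away from zero, uniformly in $T$.

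*Step 1: a second order bound.* Put $\psi_t=H(W_t-y_t)-H(W_t-S)$ and $\Psi=\sum_t\psi_t$, so that $|\psi_t|\le K\epsilon$. By Taylor's formula, the difference between the two certainty equivalents is
$$R\ln\mathbf E_Qe^{\Psi/R}=T\,\mathbf E_Q\psi_1+\frac1R\int_0^1(1-\alpha)\operatorname{Var}_{Q_\alpha}(\Psi)\,d\alpha,\tag{16}$$
where $Q_\alpha$ is proportional to $e^{\alpha\Psi/R}Q$.

Obtain $Q'_\alpha$ from $Q_\alpha$ by deleting from the exponent the at most $n$ periods whose terms wrap around. Then $Q_\alpha\le KQ'_\alpha$, so $\operatorname{Var}_{Q_\alpha}(\Psi)\le K\operatorname{Var}_{Q'_\alpha}(\Psi)$.

Under $Q'_\alpha$, successive blocks of $n$ demands form a Markov chain. Each transition density from a block $x$ to the next block $x'$ is proportional to $e^{V(x,x')}v(x')$, with $|V|\le K$ and $v>0$. Each transition kernel therefore dominates $e^{-2K}$ times a probability measure that does not depend on $x$.

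By coupling, the terms that do not wrap around satisfy $|\operatorname{Cov}(\psi_t,\psi_{t'})|\le K\epsilon^2\theta^{|t-t'|}$ for a constant $\theta<1$. The remaining terms sum to $O(\epsilon)$. Thus the last term of (16) is at most $KT\epsilon^2$.

*Step 2: the first order term.* Let $G=(h+b)\mathbf 1\{W_1>S\}-h$. We have $\psi_1=-\epsilon(u_0+u_1D_0)G$ unless $|W_1-S|\le K\epsilon$. Since $f$ is atomless, the $Q$-probability of this exception tends to zero with $\epsilon$, uniformly in $T$. So (16), divided by $T$, is at most
$$-\epsilon\,\mathbf E_Q\big[(u_0+u_1D_0)G\big]+o(\epsilon),\tag{17}$$
uniformly in $T$. It remains to choose $u_0,u_1$ so that this expectation stays above a positive constant along some sequence of horizons.

If $S\le n\eta$, then $G=b$ almost surely, and we take $(u_0,u_1)=(1,0)$. If $S\ge n\Xi$, then $G=-h$, and we take $(-1,0)$.

Otherwise $d=S/n$ lies in $(\eta,\Xi)$. Pass to a subsequence along which $\mathbf E_QD_0\to a$, and take $(u_0,u_1)=(-a,1)$. We must bound $\operatorname{Cov}_Q(D_0,G)$ below by a positive constant.

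*Step 3: strict positivity.* Let $\mathcal F$ be generated by all demands other than $D_0$ and $D_1$. By the FKG inequality, $\operatorname{Cov}_Q(D_0,G\mid\mathcal F)\ge0$ and
$$\operatorname{Cov}_Q(D_0,G)\ge\mathbf E_Q\operatorname{Cov}_Q(D_0,G\mid\mathcal F).$$
For large $T$, the conditional covariance is a fixed function of the $2L$ neighboring demands. It is continuous because $f$ is atomless.

Suppose these demands all equal $d$. Then $G=(h+b)\mathbf 1\{D_1>d\}-h$, and $(D_0,D_1)$ has a density
$$\varphi(x,z)=v_0(x)v_1(z)\exp\big(L\,H(x+z-2d)/R\big)$$
with respect to $f\otimes f$, where $v_0,v_1>0$. The conditional covariance equals
$$(h+b)\int_{x<x',\ z\le d<z'}(x'-x)\big[\varphi(x,z)\varphi(x',z')-\varphi(x,z')\varphi(x',z)\big]\,df^{\otimes4}.$$

The bracket is nonnegative because $H$ is convex. It is positive when $x<d<x'$, because $L\ge1$ and the kink of $H$ lies strictly between $x+z-2d$ and $x'+z'-2d$. Hence the conditional covariance is positive at $(d,\ldots,d)$, and exceeds a positive constant on a neighborhood of that point. Since $f$ has full support, the $Q$-probability of this neighborhood is bounded away from zero, uniformly in $T$.

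Thus (17) is below a negative constant for a small fixed $\epsilon$ and all large $T$ in the sequence. Taking $\epsilon\le\eta/(\Xi-\eta)$ keeps orders nonnegative, as in (6). ■

### C Concluding remarks and additional discussions

Our lower bounds use only laws with independent demands. The three theorems therefore remain valid if the supremum in (2) is restricted to products of distributions from $\Theta$.

Several questions remain open. When returns are forbidden and $\gamma^*(\Xi-\eta)>\eta$, Theorem 3.1(b) bounds the optimal cost but does not determine it. For general $R$ and $\Theta$, we have not identified the optimal policy at a fixed lead time. Finally, we have kept the price fixed and the holding and backlogging costs linear. A price change affects demand at once while an order arrives later, so the joint pricing problem may have a different structure again.
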